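# Zero-Order Federated Learning Needs Nearly One Forward Pass per Neuron to Learn Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-order (ZO) federated learning replaces the gradient upload by one scalar per round. This saves communication and energy only if the number of rounds grows slowly with the model size. We prove that it does not when the network has to learn features. Consider a randomly initialized network of width $n$, with a smooth activation and any fixed depth, or with ReLU and one hidden layer. Its inputs are uniform on the sphere in $\mathbb R^p$, with $n^\delta\le p\le n$, and it is trained along $K$ Gaussian directions. Until it has made $n^{1-\delta}$ forward passes, it obeys the barrier known for $K$ random features: nothing of polynomial degree $r$ or more is learned when $K\log n\ll p^r$. This holds for every loss, quantizer, packet-loss pattern and server rule, even with exact arithmetic. For one hidden ReLU layer and a single-neuron target, the linear dependence on the width is optimal, whereas gradient-based training needs two rounds and $O(p)$ samples at every width.

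## I. Introduction

In federated learning (FL), devices fit a common model without sharing their data. A major cost is the upload of gradients of dimension $d$. ZO methods avoid it: all devices perturb the model along the same pre-stored random direction and report how their loss changes. Mhanna and Assaad [1] developed a digital version, DZOFL, and analyzed its convergence under quantization and packet loss. They argue that it saves up to a factor $O(d)$ in communication, lowers energy consumption, and becomes more attractive for larger models. These conclusions rest on an unproved premise, namely that the number of rounds needed by a neural network stays moderate as the network grows.

The existing theory leaves this premise open. ZO lower bounds that grow with $d$ [4], [5], [6] use adversarial objectives, so they say nothing about a fixed task learned by ever wider networks. The classical learning curves for weight perturbation [7] concern linear networks. In the other direction, dimension-free rates hold when the Hessian has low effective rank [2], [3]. Recent works describe ZO dynamics through tangent kernels [8], [9], and [8] argues on that basis that the parameter count is immaterial. Training in random subspaces also often succeeds in low dimension [10], [11]. Yet ZO training from scratch is reported to fail on large models [12].

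We show that the premise is false for every task that needs more than polynomials of bounded degree. With fewer than $n^{1-\delta}$ forward passes, the trained network is subject to the polynomial barrier of random-feature models [13], [14]. Those results freeze or linearize the hidden layer. Here all layers are trained, the hidden weights may move as far as their own norm, and the output scale is arbitrary. To our knowledge, this is the first lower bound for ZO training of nonlinear networks that grows with the width on a fixed task.

There are three difficulties. First, a dimension count cannot give the result, because about $\sqrt d$ directions can already span an accurate model. We must show that this model cannot be found. Second, the protocol sees exact real numbers and chooses its queries adaptively. Third, a small change in one layer propagates through all later layers.

Our approach borrows the viewpoint of adaptive data analysis [15], with neurons in the role of data points. We prove that the whole training transcript is nearly independent of any few neurons. No noise is added for this purpose, since the random output layer provides it. We also use the small-ball method [16], Hermite expansions of Gram matrices as in [17], and the layerwise covariance recursion [19].

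The contribution has three parts. The first is the lower bound, which holds at any fixed depth. The second is a forward-only protocol showing that its exponent is optimal for one hidden layer. The third is a comparison with gradient-based FL, in which the communication gain of ZO almost disappears and its energy gain is reversed.

## II. System Model and Class of Algorithms

### A. System Model

A server coordinates $N$ devices, which draw i.i.d. samples $(x,y)$. The input $x$ is uniform on the unit sphere of $\mathbb R^p$. For functions of $x$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The target is $f_*(x)=\mathbb E[y|x]$, with $\|f_*\|\le1$.

The model has $L$ hidden layers of width $n$:
$$z^1=W_1x,\qquad z^{l+1}=n^{-1/2}W_{l+1}\sigma(z^l),\qquad f_\theta(x)=z^{L+1}\in\mathbb R. \tag{1}$$
Here $\theta=(W_1,\dots,W_{L+1})\in\mathbb R^d$. Performance is measured by $F(\theta)=\|f_\theta-f_*\|^2$. The training loss is arbitrary.

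The vectors $\Phi_0,\dots,\Phi_K$ are i.i.d. $\mathcal N(0,I_d)$ and independent of the data. The first provides the initialization and the others are the perturbation directions. For $u\in\mathbb R^{K+1}$, let $\Phi^l(u)=\sum_k u(k)\Phi_k^l$, where $\Phi^l_k$ is the block of $\Phi_k$ for layer $l$. Coefficient vectors $(u_1,\dots,u_{L+1})$ *name* the model with $W_l=\Phi^l(u_l)$.

### B. Algorithms

In round $k$ of DZOFL, each device evaluates its loss at $\theta\pm\gamma_k\Phi_k$ on $b$ fresh samples and uploads the quantized difference. The server aggregates the packets that arrive and broadcasts one scalar. Each device then adds a multiple $c_k\Phi_k$ to the model. We study the following larger class.

**Forward-only protocol with $K$ directions and $Q$ queries.** The protocol knows the samples $(x_t,y_t)_{t\le Q}$ and may use randomness independent of $\Phi$.

1. For $t=1,\dots,Q$, it names two models $\theta_t^+,\theta_t^-$, as any measurable function of what it knows. It receives the exact values $f_{\theta_t^+}(x_t)$ and $f_{\theta_t^-}(x_t)$.
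2. It names an output model $\hat\theta$.

The coefficients depend on $\Phi$ only through these answers.

**Remark II.1.** DZOFL with Gaussian directions and initialization is such a protocol, with $Q=KNb$. Its quantizers and channel are part of the protocol's randomness. The class also allows momentum, weight decay, layerwise step sizes and unlimited communication between devices.

## III. Energy and Communication Overhead

We first explain what the results of Sections IV and V imply for the costs considered in [1]. Take one hidden ReLU layer, a single-neuron target and $p=\lceil n^\delta\rceil$, where $\delta>0$ is any small constant. Then $d\asymp n^{1+\delta}$. The required accuracy is the constant $\varepsilon_0$ of Corollary IV.6.

### A. Communication overhead

DZOFL needs $KNb>n^{1-\delta}$. Each device therefore uploads $\Omega(d^{1-2\delta}/(Nb))$ scalars. In the gradient method of Theorem V.1, each device uploads $d$ scalars in total. For fixed $N$ and $b$, the gain of DZOFL is at most $O(d^{2\delta})$, rather than of order $d$.

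### B. Convergence time

Every round occupies at least one slot, so training takes $\Omega(d^{1-2\delta}/(Nb))$ slots. A larger batch may reduce this number, but each device still performs more than $n^{1-\delta}/N$ forward passes.

### C. Energy consumption

Let $E_{FP}$ and $E_{BP}$ be the energies of one forward and one backward pass, both of order $d$. The ZO method spends at least $2n^{1-\delta}E_{FP}$, even if transmission is free. The gradient method spends $O(n^\delta)(E_{FP}+E_{BP})$ and transmits $O(Nd)$ scalars. For fixed $N$, the ZO method thus uses $\Omega(n^{1-2\delta})$ times more energy, whatever its batch size.

## IV. Lower Bound Analysis

The depth $L$, the activation $\sigma$ and the constants $\delta\in(0,1)$ and $S\ge1$ are fixed.

**Assumption IV.1.** The activation is Lipschitz and not affine. If $L\ge2$, it is also $C^3$, with bounded second and third derivatives.

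This allows tanh, softplus, GELU and SiLU at any depth, and ReLU for $L=1$.

**Assumption IV.2.** $n^\delta\le p\le n$.

**Assumption IV.3.** Every named model is *admissible*, meaning that $1/S\le\|u_l\|\le S$ for $l\le L$. The two models of a query satisfy $\|u_l^+\|=\|u_l^-\|>0$ and $\langle u_l^+,u_l^-\rangle\ge0$ for all $l\le L+1$.

**Example IV.4.** In round $k$ of DZOFL,
$$u_l^\pm=(s_l,\ s_l'c_1,\dots,s_l'c_{k-1},\ \pm s_l'\gamma_k,\ 0,\dots,0),$$
where $s_l$ and $s'_l$ are the initialization and perturbation scales of layer $l$. The two norms are always equal. The inner product is nonnegative when $s_l'\gamma_k\le s_l$, that is, when the perturbation is no larger than the initialization. Admissibility says that the hidden weights stay within a constant factor of their usual scale. For ReLU it is no restriction, since rescaling $u_1$ only multiplies the answers by a known number.

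Let $\Pi_r$ be the projection onto the orthogonal complement of the polynomials of degree less than $r$.

**Theorem IV.5.** *Let Assumptions IV.1–IV.3 hold, fix $r\ge1$, and let $1\le K,Q\le n^{1-\delta}$. Put*
$$\kappa=\frac{K\log n}{\min(p^r,n)}.$$
*There are $C$ and $n_0$, depending only on $(L,\sigma,S,\delta,r)$, such that the following holds for $n\ge n_0$. For every forward-only protocol, every $g=\Pi_rg$ with $\|g\|=1$ and every $\eta\in[1/n,1]$, with probability at least $1-\eta$,*
$$|\langle g,f_{\hat\theta}\rangle|\le C\eta^{-3/2}\sqrt\kappa\,\|f_{\hat\theta}\|. \tag{2}$$
*Consequently, with probability at least $1-\eta$,*
$$F(\hat\theta)\ge\|\Pi_rf_*\|^2-4C\eta^{-3/2}\sqrt\kappa. \tag{3}$$

*Proof:* See Appendices A and B.

*Proof sketch:* Given the hidden layers, the answers are linear measurements of the Gaussian output layer. We show that their Gram matrix stays well conditioned under adaptive queries, so each answer contains fresh noise of constant variance. Removing a neuron changes each answer by about $n^{-1/2}$, which $Q\ll n$ such measurements cannot detect. Any few neurons of the trained network therefore behave almost as if they were freshly drawn. An induction over the layers then shows that no product of a few activations correlates with $g$. The output layer can amplify this correlation by at most $\sqrt{K\log n}$.

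**Corollary IV.6.** *Under the same assumptions, let $f_*(x)=\varphi(\sqrt p\,\langle w_*,x\rangle)$, where $\|w_*\|=1$ and $\varphi$ is Lipschitz and not affine. There is $\varepsilon_0=\varepsilon_0(\varphi,\delta)>0$ such that, uniformly over protocols with $K,Q\le n^{1-\delta}$,*
$$\mathbb P\big(F(\hat\theta)\le\varepsilon_0\big)\to0\qquad\text{as } n\to\infty.$$
*This holds even if the protocol knows $w_*$.*

*Proof:* Take $r=\lceil1/\delta\rceil$, so that $\kappa\le n^{-\delta}\log n$. By symmetry, the best approximation of $f_*$ of degree less than $r$ is a polynomial in $\sqrt p\langle w_*,x\rangle$. This variable converges to $\mathcal N(0,1)$ with all its moments. Hence $\|\Pi_rf_*\|$ converges to the Gaussian $L^2$ distance from $\varphi$ to the polynomials of degree less than $r$, which is positive. Apply (3) with $\eta=1/\log n$. ∎

## V. Learning a Single Neuron

The next result shows that the task can be easy for gradients, that the exponent of the width cannot be improved, and that the obstacle is not a lack of good models.

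**Theorem V.1.** *Let $L=1$, $\sigma(z)=\max(z,0)$ and $y=f_*(x)=\sqrt{2p}\,\sigma(\langle w_*,x\rangle)$. For $\varepsilon\in(0,1)$ and $n\ge p\ge p_0(\varepsilon)$, each of the following holds with probability at least $0.9$.*

1. *Two rounds of gradient-based FL, using $O(p/\varepsilon)$ samples in total, reach $F\le\varepsilon$.*
2. *A forward-only protocol with $K=Q=O(np^2/\varepsilon)$ reaches $F\le\varepsilon$.*
3. *For some $K=O(\sqrt{d/\varepsilon}+p/\varepsilon)$, there are coefficient vectors naming a model with $F\le\varepsilon$.*

*Proof:* See Appendix C.

For $p=\lceil n^\delta\rceil$ and accuracy $\varepsilon_0$, the smallest sufficient value of $\max(K,Q)$ therefore lies between $n^{1-\delta}$ and $O(n^{1+2\delta})$. Backpropagation needs $O(n^\delta)$ passes.

## VI. Conclusion

A wide network trained from scratch by scalar feedback cannot pass the random-feature barrier until it has made nearly one forward pass per neuron. Width-independent training remains possible only for targets that are close to low-degree polynomials. This does not contradict the stationarity bound of [1], whose constants depend on $d$.

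Our theorem is asymptotic and uses fresh samples and Gaussian directions, as drawn in [2], [3]. It does not cover the bounded directions assumed in [1], sparse perturbations, pre-trained initializations, or ReLU beyond one hidden layer. Optimality of the exponent is proved only for one hidden layer.

## Appendix A: Insensitivity of the Answers to Individual Neurons

Throughout, $n$ is large. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly over protocols. An event is *overwhelming* if its complement has negligible probability. The lemmas of Appendices A and B are proved also for networks from which a bounded number of hidden neurons have been removed. Constants $c,C>0$ may depend on that number and on the fixed parameters.

Draw one extra input $x_{Q+1}$. Since $p\ge n^\delta$, it is overwhelming that
$$|\langle x_s,x_t\rangle|\le n^{-\delta/3}\qquad(s\ne t). \tag{4}$$
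We condition on such samples and on the protocol's randomness, so that the protocol is deterministic.

By linearity we may take $\|u_{L+1}^\pm\|=1$. For query $t$, let
$$\rho_{t,l}=\max_{m\le l}\|u_m^+-u_m^-\|,\qquad \rho_t=\rho_{t,L+1}.$$
We may assume $\rho_t>0$. Otherwise the second answer is redundant, and we replace $u_{L+1}^-$ by a nearby unit vector.

Let $G$ collect the hidden-layer entries of all the $\Phi_k$, and let $A$ collect their output-layer entries. With $h^l=n^{-1/2}\sigma(z^l)$, we have $f_\theta=\langle u_{L+1}\otimes h^L,A\rangle$. Record the answers as
$$Y_{2t-1}=f_{\theta_t^+}(x_t),\qquad Y_{2t}=\big(f_{\theta_t^+}(x_t)-f_{\theta_t^-}(x_t)\big)/\rho_t .$$
Then $Y_i=\langle\Psi_i,A\rangle$, where $\Psi_i$ is a function of $(G,Y_{<i})$. By induction on $i$, the law of $A$ given $(G,Y_{<i})$ is the standard Gaussian conditioned on $\langle\Psi_j,A\rangle=Y_j$ for $j<i$. Let $\Gamma_i$ be the Gram matrix of $\Psi_1,\dots,\Psi_i$. It follows that
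$$Y_i\text{ is Gaussian given }(G,Y_{<i}),\text{ with variance at least }\lambda_{\min}(\Gamma_i). \tag{5}$$

Let $\mathcal E$ be the event that $\|\Phi^l(u)\|_{\rm op}\le C\sqrt n\|u\|$ for all $u$ and all $l\le L+1$. Let $\mathcal E_G$ be the same event for $l\le L$. A union bound over nets of three unit spheres gives $\mathbb P(\mathcal E^c)\le e^{-n}$. On $\mathcal E_G$, any two admissible models satisfy, at every input,
$$\|h^l\|\le C,\qquad\|h^l-h'^l\|\le C\max_{m\le l}\|u_m-u_m'\|. \tag{6}$$
On $\mathcal E$ we also have $|Y_i|\le C\sqrt n$.

**Lemma A.1.** *There is a constant $\mu>0$ such that, for any protocol making $Q+1$ queries, $\Gamma_{2Q+2}\succeq\mu I$ with probability at least $1-e^{-cn}$.*

Let $J$ be a set of boundedly many neurons in one hidden layer. Under $\mathbb P_J$, the protocol receives its answers from the *reduced* network, in which $J$ is removed. The incoming and outgoing weights of $J$ still exist on the probability space, and are independent of the other weights and of $Y$. Let $\Delta_i$ be the full network's vector $\Psi_i$ minus the reduced network's, at the same query.

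Put $R=n^{\delta'}$, where $\delta'>0$ is chosen below and depends only on $(L,\delta)$. For query $t$, write $\dot z=(z^+-z^-)/\rho_t$. The query is *tame* if $|\dot z_j|\le R$ for every hidden neuron $j$ of the full network.

**Lemma A.2.** *Under $\mathbb P_J$, it is overwhelming that*
$$\|\Delta_i\|+|\langle\Delta_i,A\rangle|\le n^{\delta/4-1/2}$$
*for both indices $i$ of every tame query.*

**Lemma A.3.** *Let $A$ be standard Gaussian and independent of $G$. For $i\le n$, let $\Psi_i$ and $\Delta_i$ be functions of $(G,Y_{<i})$. Let $Y_i=\langle\Psi_i,A\rangle$ under $\mathbb P_0$, and $Y_i=\langle\Psi_i+\Delta_i,A\rangle$ under $\mathbb P_1$. Let $\tau\le n$ be such that $\{\tau\ge i\}$ is determined by $(G,Y_{<i})$. Suppose that, for constants $\mu,\alpha>0$, it is $\mathbb P_0$-overwhelming that*
$$\Gamma_\tau\succeq\mu I,\qquad\sum_{i\le\tau}\big(\|\Delta_i\|^2+\langle\Delta_i,A\rangle^2\big)\le n^{-\alpha}.$$
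*Then every $X=X(G,Y_{\le i})\in[0,1]$ satisfies*
$$\mathbb E_1[X1_{\tau\ge i}]\le2\,\mathbb E_0X+\text{negligible}.$$

**Lemma A.4.** *Every $X=X(G,Y)\in[0,1]$ satisfies $\mathbb EX\le2\,\mathbb E_JX+\text{negligible}$.*

### A. Proof of Lemma A.1: Conditioning of the measurements

We first treat a fixed list of queries. For real coefficients $\lambda=(\lambda_t^\pm)$ and a layer $l$, put
$$\bar\lambda_t=\lambda_t^++\lambda_t^-,\qquad\dot\lambda_t=\rho_{t,l}\lambda_t^-,\qquad|\lambda|_l^2=\sum_t(\bar\lambda_t^2+\dot\lambda_t^2).$$
A family of vectors $(v_t^\pm)$ is *$l$-regular* if $\|\sum_t(\lambda_t^+v_t^++\lambda_t^-v_t^-)\|\ge c|\lambda|_l$ for all $\lambda$.

Suppose $w^+$ and $w^-$ have the same norm, lying in $[1/S,S]$, and a nonnegative inner product. Expanding along the orthogonal vectors $w^+\pm w^-$ gives
$$\|\lambda^+w^++\lambda^-w^-\|^2\ge c\big[(\lambda^++\lambda^-)^2+\|w^+-w^-\|^2(\lambda^-)^2\big]. \tag{7}$$
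Applying regularity to each coordinate of $u_{l+1}^\pm$ and then using (7), we obtain
$$(h_t^{l,\pm})\text{ is }l\text{-regular}\ \Longrightarrow\ (u_{l+1}^\pm\otimes h_t^{l,\pm})\text{ is }(l+1)\text{-regular}. \tag{8}$$

We show by induction on $l$ that the probability that $\mathcal E_G$ holds and $(h_t^{l,\pm})$ is not $l$-regular is at most $e^{-cn}$. Condition on lower layers that are regular and obey the operator-norm bounds. Fix $|\lambda|_l=1$. The neurons of layer $l$ then give i.i.d. copies of
$$Z=\sum_tZ_t,\qquad Z_t=\lambda_t^+\sigma(z_t^+)+\lambda_t^-\sigma(z_t^-).$$
It suffices to prove
$$\mathbb P(|Z|\ge c)\ge c. \tag{9}$$
Indeed, Chernoff's bound then gives the regularity inequality for this $\lambda$, except with probability $e^{-cn}$. By (6), the vector in that inequality is a linear function of $(\bar\lambda,\dot\lambda)$ with norm at most $C\sqrt Q$. A net with $e^{CQ\log n}$ points therefore extends the inequality to all $\lambda$.

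*Proof of (9) for $l=1$.* Let $s_t$ be the common norm of $u_1^\pm$ and put $\bar u_t^\pm=u_1^\pm/s_t$. Let $\hat\sigma_a(s)$ be the orthonormal Hermite coefficients of $\sigma(s\,\cdot)$. The degree-$a$ Gaussian chaos component $Z_t^{(a)}$ is represented isometrically by the tensor
$$\hat\sigma_a(s_t)\,x_t^{\otimes a}\otimes\big(\lambda_t^+(\bar u_t^+)^{\otimes a}+\lambda_t^-(\bar u_t^-)^{\otimes a}\big).$$
For $a\ge a_0=\lceil3/\delta\rceil$, (4) and Gershgorin's theorem give
$$\tfrac12\sum_t\|Z_t^{(a)}\|_2^2\le\|Z^{(a)}\|_2^2\le\tfrac32\sum_t\|Z_t^{(a)}\|_2^2.$$
Since $\sigma$ is not a polynomial, compactness gives $a_1$ with $\sum_{a=a_0}^{a_1}\hat\sigma_a(s)^2\ge c$ for all $s\in[1/S,S]$.

Let $P$ be the part of $Z$ of degree at most $a_1$. Tensor powers do not decrease the distance between $\bar u_t^+$ and $\bar u_t^-$, so (7) gives $\|P\|_2\ge c$. Since $\sigma$ is Lipschitz, $\|Z-P\|_2^2\le\frac32\sum_t\|Z_t\|_2^2\le C$. Hence $\|Z\|_2\le C\|P\|_2$. Gaussian hypercontractivity gives $\|P\|_4\le3^{a_1/2}\|P\|_2$. Now (9) follows from
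$$\|P\|_2^2=\mathbb E[ZP]\le\tfrac12\|P\|_2^2+\|Z\|_2\|P\|_4\,\mathbb P\big(|Z|>\tfrac12\|P\|_2\big)^{1/4}.$$

*Proof of (9) for $l\ge2$.* By (8), the covariance form of the Gaussian vector $(z_t^\pm)$ dominates $\nu^2|\lambda|_l^2$ for a constant $\nu>0$. We can therefore write
$$z_t^+=\omega_t+\nu\xi_t,\qquad z_t^-=z_t^++\rho_{t,l}(\omega_t'+\nu\xi_t').$$
Here the $\xi_t,\xi_t'$ are i.i.d. standard normal and independent of the Gaussian vector $(\omega,\omega')$, whose entries have bounded variance by (6). We have
$$Z_t=\bar\lambda_t\sigma(z_t^+)+\dot\lambda_t\big(\sigma(z_t^-)-\sigma(z_t^+)\big)/\rho_{t,l}.$$
Its variance given $(\omega,\omega')$ is a continuous function of $(\bar\lambda_t,\dot\lambda_t,\omega_t,\omega_t',\rho_{t,l})$, including at $\rho_{t,l}=0$. Since $\sigma$ is not constant, this variance is positive whenever $(\bar\lambda_t,\dot\lambda_t)\neq0$. By compactness, its expectation is at least $c(\bar\lambda_t^2+\dot\lambda_t^2)$.

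Let $Z'$ be obtained by resampling $(\xi,\xi')$. The differences $Z_t-Z_t'$ are conditionally independent and symmetric. Hence $\mathbb E(Z-Z')^2\ge c$, and
$$\mathbb E(Z-Z')^4\le3\Big(\sum_t\|Z_t-Z_t'\|_4^2\Big)^2\le C.$$
The Paley–Zygmund inequality gives (9) for $Z-Z'$, and hence for $Z$.

*Adaptive queries.* By (8) with $l=L$, every fixed list of queries satisfies $\mathbb P(\mathcal E_G,\ \Gamma_i\not\succeq\mu I)\le e^{-cn}$. By (5), the density of $Y_{<i}$ given $G$ is at most $(2\pi\mu)^{-(i-1)/2}$ on $\{\Gamma_{i-1}\succeq\mu I\}$. Each value of $Y_{<i}$ fixes the queries that define $\Gamma_i$. Integrating over the cube $[-C\sqrt n,C\sqrt n]^{i-1}$ gives
$$\mathbb P(\mathcal E,\ \Gamma_{i-1}\succeq\mu I,\ \Gamma_i\not\succeq\mu I)\le e^{CQ\log n-cn}.$$
Summing over $i$ proves the lemma. ∎

### B. Proof of Lemma A.2: Effect of removing neurons

Fix a query. Attach to each neuron the triple $\mathbf z=(z^+,z^-,\dot z)$, and define
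$$\varsigma(\mathbf z)=\Big(\sigma(z^+),\ \sigma(z^-),\ \dot z\int_0^1\sigma'\big(z^-+s(z^+-z^-)\big)ds\Big).$$
The last entry equals $(\sigma(z^+)-\sigma(z^-))/\rho_t$. The triples satisfy $\mathbf z^{m+1}=M_{m+1}\varsigma(\mathbf z^m)$. The nonzero blocks of $M_m$ are $n^{-1/2}\Phi^m(u)$ for $u=u_m^+$, $u_m^-$ and $(u_m^+-u_m^-)/\rho_t$.

Let $J$ lie in layer $l$. Condition on all weights not attached to $J$, and suppose they obey the operator-norm bounds. Under $\mathbb P_J$, this fixes all queries. The triples of $J$ are Gaussian with bounded variance, so it is overwhelming that $|\varsigma(\mathbf z_j)|\le R$ for $j\in J$. Condition on such incoming weights. Restoring $J$ then adds to $\mathbf z^{l+1}$ a centered Gaussian vector $\chi$, produced by the outgoing weights, with covariance at most $CR^2n^{-1}I$.

If $l=L$, then $\|\Delta_i\|\le CRn^{-1/2}$, and $\langle\Delta_i,A\rangle$ is an entry of $\chi$. Both are overwhelmingly at most $R^3n^{-1/2}$. This case uses no smoothness.

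Suppose $l<L$. In layers $l+1,\dots,L$, replace the factor $\dot z$ in $\varsigma$ by a smooth clipping of it, equal to $\dot z$ on $[-2R,2R]$ and bounded by $3R$. The first and second derivatives of the clipped map are at most $CR$.

For $l<m\le L+1$, let $\mathbf v^m$ be the difference between the clipped full and reduced networks at layer $m$. Write $\mathbf v^m=B_m\chi+\mathbf r^m$, where $B_m$ is the Jacobian at the clipped reduced network. This matrix is deterministic under our conditioning and has norm at most $(CR)^L$. It is therefore overwhelming that $\|B_m\chi\|_\infty\le R^{L+3}n^{-1/2}$.

We have $\mathbf r^{l+1}=0$, and Taylor's theorem gives
$$\|\mathbf r^{m+1}\|_2\le CR\|\mathbf r^m\|_2+CR\sqrt n\,\|\mathbf v^m\|_\infty^2,\qquad\|\mathbf v^m\|_\infty\le\|B_m\chi\|_\infty+\|\mathbf r^m\|_2.$$
By induction, $\|\mathbf v^m\|_\infty\le R^{C_0}n^{-1/2}$ for all $m$, where $C_0\ge3$ depends only on $L$. Choose $\delta'=\delta/(4(C_0+2))$.

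If the query is tame, clipping is inactive in the full network. Since $\|\mathbf v^m\|_\infty\le1$, it is inactive in the reduced network too. Then $\langle\Delta_i,A\rangle$ is an entry of $\mathbf v^{L+1}$, and $\|\Delta_i\|\le CR\|\mathbf v^L\|_\infty$. In both cases, $\|\Delta_i\|+|\langle\Delta_i,A\rangle|\le R^{C_0+2}n^{-1/2}=n^{\delta/4-1/2}$. A union bound over the queries finishes the proof. ∎

### C. Proof of Lemma A.3: Comparison of two adaptive experiments

Let $\mathcal F_i$ be generated by $(G,Y_{\le i})$. Let $\tau'$ be the largest $i\le\tau$ with $\Gamma_i\succeq\mu I$ and $\sum_{j\le i}\|\Delta_j\|^2\le n^{-\alpha}$. Then $\{\tau'\ge i\}\in\mathcal F_{i-1}$. Indices below run up to $\tau'$.

Write $\Gamma=TT^\top$ with $T$ the lower triangular Cholesky factor. Let $e_i$ and $D_i$ be the rows of $T^{-1}\Psi$ and $T^{-1}\Delta$, and let $\zeta=T^{-1}Y$. The vectors $e_i$ and $D_i$ are $\mathcal F_{i-1}$-measurable. The $e_i$ are orthonormal, and $\sum_i\|D_i\|^2\le\beta^2:=n^{-\alpha}/\mu$.

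Under $\mathbb P_0$, $\zeta_i=\langle e_i,A\rangle$ is conditionally $\mathcal N(0,1)$. Under $\mathbb P_1$, $\zeta_i=\langle e_i+D_i,A\rangle$. Let $I+H$ be the Gram matrix of the vectors $e_i+D_i$, so that $\|H\|_F\le3\beta$. Let $H_{<i}$ be its leading block of order $i-1$ and put $H_i=(H_{ji})_{j<i}$. Under $\mathbb P_1$, $\zeta_i$ is conditionally $\mathcal N(m_i,v_i)$, where
$$m_i=H_i^\top\zeta_{<i}-H_i^\top(I+H_{<i})^{-1}H_{<i}\zeta_{<i},\qquad v_i=1+H_{ii}-H_i^\top(I+H_{<i})^{-1}H_i. \tag{10}$$
In particular, $\sum_i(v_i-1)^2\le C\beta^2$.

We now bound the $m_i$ under $\mathbb P_0$. Put $V_i=\sum_{j<i}\zeta_jD_j$ and $\hat A_i=\sum_{j<i}\zeta_je_j$. For $j\le i$,
$$\sum_{j'<i}H_{jj'}\zeta_{j'}=\langle e_j,V_i\rangle+\langle D_j,V_i\rangle+\langle D_j,\hat A_i\rangle. \tag{11}$$
Let $q=n^{\alpha/8}$. The following three estimates are $\mathbb P_0$-overwhelming.

(a) $\max_i\|V_i\|\le\beta q$. Indeed, Burkholder's inequality for Hilbert-valued martingales bounds every fixed $L^a$ norm of $V_i$ by $C_a\beta\sqrt{\log n}$.

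(b) $\sum_i\langle e_i,V_i\rangle^2\le\beta^2q^2$. This is the Rademacher–Menshov argument. For a dyadic interval $I$, let $V_I=\sum_{j\in I}\zeta_jD_j$. Each $V_i$ is a sum of at most $C\log n$ such terms. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_i\langle e_i,V_i\rangle^2\le C\log n\sum_I\|V_I\|^2.$$
For each of the $O(\log n)$ lengths, the family $(V_I)$ is the final value of one martingale in a direct sum of Hilbert spaces. The moment bound in (a) applies to it.

(c) $|\langle D_j,\hat A_i\rangle|\le|\langle D_j,A\rangle|+q\|D_j\|$ for all $j\le i$, and $\sum_j\langle D_j,A\rangle^2\le\beta^2$. The first claim holds because, given $\mathcal F_{i-1}$, the vector $A-\hat A_i$ is centered Gaussian with covariance at most $I$. The second follows from the hypothesis and $\|T^{-1}\|\le\mu^{-1/2}$.

Using (11) with $j=i$ gives $\sum_i(H_i^\top\zeta_{<i})^2\le C\beta^2q^2$. Using it with $j<i$ gives $\max_i\|H_{<i}\zeta_{<i}\|\le C\beta q$. By (10), it is $\mathbb P_0$-overwhelming that
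$$\sum_i\big(m_i^2+(v_i-1)^2\big)\le n^{-\alpha/2}. \tag{12}$$

Let $\tau''\le\tau'$ be the last index up to which the partial sums obey (12). Again $\{\tau''\ge i\}\in\mathcal F_{i-1}$, and $\mathbb P_0(\tau''<\tau)$ is negligible. Let $\ell_j$ be the ratio of the $\mathcal N(m_j,v_j)$ and $\mathcal N(0,1)$ densities at $\zeta_j$, and put $\Lambda_i=\prod_{j\le\min(i,\tau'')}\ell_j$. On $\{\tau''\ge i\}$, this is the density of $\mathbb P_1$ with respect to $\mathbb P_0$ on $\mathcal F_i$.

For $j\le\tau''$ we have $q|v_j-1|\le1/2$, and a Gaussian integral gives
$$\mathbb E_0[\ell_j^q\,|\,\mathcal F_{j-1}]\le\exp\big(Cq^2(m_j^2+(v_j-1)^2)\big).$$
Since $q^2n^{-\alpha/2}\to0$, it follows that $\mathbb E_0\Lambda_i^q\le2$. Therefore
$$\mathbb E_1[X1_{\tau\ge i}]\le\mathbb E_0[X\Lambda_i]+\mathbb P_1(\tau''<\tau)\le2\,\mathbb E_0X+2^{2-q}+\mathbb P_1(\tau''<\tau).$$
Finally, $\{\tau''=j<\tau\}\in\mathcal F_j$, so $\mathbb P_1(\tau''<\tau)=\mathbb E_0[\Lambda_n1_{\tau''<\tau}]$. This is negligible by the Cauchy–Schwarz inequality. ∎

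### D. Proof of Lemma A.4: All queries are tame

Let $\tau$ be twice the number of queries that precede the first query that is not tame, with $\tau=2Q$ if all are tame. Whether query $t$ is tame is determined by $(G,Y_{\le2t-2})$. Lemma A.1 for the reduced network and Lemma A.2 show that Lemma A.3 applies, with $\mathbb P_0=\mathbb P_J$, $\mathbb P_1=\mathbb P$ and $\alpha=\delta/3$.

Fix a query $t$ and a hidden neuron $j$. Let $X$ indicate that $|\dot z_j|>R$ at this query. Under $\mathbb P_{\{j\}}$, the incoming weights of $j$ are independent of the query and of the lower layers. By (6), outside a negligible event $\dot z_j$ is conditionally Gaussian with bounded variance. So $\mathbb E_{\{j\}}X$ is negligible.

By Lemma A.3, $\mathbb E[X1_{\tau\ge2t-2}]$ is then negligible. Summing over $t$ and $j$ shows that $\mathbb P(\tau<2Q)$ is negligible. Applying Lemma A.3 to the given $J$ with $i=2Q$ proves the claim. ∎

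## Appendix B: Proof of Theorem IV.5

For an admissible model, write $s_l=\|u_l\|$. For two inputs $x,x'$, define the $2\times2$ matrices
$$\Sigma^1=s_1^2\,\mathrm{Gram}(x,x'),\qquad\Sigma^{l+1}=s_{l+1}^2\,\mathrm{Gram}\big(h^l(x),h^l(x')\big).$$
Define their deterministic counterparts by $\bar\Sigma^1=s_1^2I$ and
$$\bar\Sigma^{l+1}=s_{l+1}^2\,\mathbb E[\sigma(\xi)\sigma(\xi)^\top],\qquad\xi\sim\mathcal N(0,\bar\Sigma^l).$$
Since $\sigma$ is continuous and not constant, the $\bar\Sigma^l$ with $l\le L$ lie in a fixed compact set of positive definite matrices.

**Lemma B.1.** *For independent uniform $x,x'$, it is overwhelming that $\|\Sigma^l-\bar\Sigma^l\|\le n^{-\delta/4}$ for all $l\le L$ and all admissible models.*

**Lemma B.2.** *Let $\Xi(x)=\prod_{i=1}^q\sigma(z_{j_i}^l(x))$ be a product of boundedly many activations from one hidden layer of $\hat\theta$, with repetitions allowed. Then*
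$$\mathbb E\big[\langle g,\Xi\rangle^21_{\mathcal E_G}\big]\le C/\min(p^r,n).$$

### A. Proof of Lemma B.1: Concentration of the covariances

It is overwhelming that $|\langle x,x'\rangle|\le n^{-\delta/3}$. Fix such inputs and fix the coefficients of a model. Given the lower layers, $\Sigma^{l+1}$ is an average of i.i.d. sub-exponential matrices. By Bernstein's inequality, it is within $n^{-\delta/3}$ of its conditional mean, except with probability $\exp(-cn^{1-2\delta/3})$. Up to $O(1/n)$, this mean is a smooth function of $\Sigma^l$ near $\bar\Sigma^l$, with value $\bar\Sigma^{l+1}$ at $\bar\Sigma^l$. Induction gives $\|\Sigma^l-\bar\Sigma^l\|\le Cn^{-\delta/3}$.

The admissible coefficients have a net of mesh $1/n$ with $e^{CK\log n}$ points, and $K\log n=o(n^{1-2\delta/3})$. A union bound and (6) finish the proof. ∎

### B. Proof of Lemma B.2: Induction over the layers

Let $J=\{j_1,\dots,j_q\}$, and let $q_j$ be the multiplicity of $j$. On $\mathcal E_G$ we have $\langle g,\Xi\rangle^2\le n^C$. By Lemma A.4, it suffices to prove the bound under $\mathbb P_J$. We may also replace $\mathcal E_G$ by the corresponding larger event for the reduced network.

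Under $\mathbb P_J$, the incoming weights of $J$ are independent of the output coefficients and of the lower layers. Averaging $\langle g,\Xi\rangle^2$ over them gives
$$\mathbb E_{x,x'}\big[g(x)g(x')\Theta(\Sigma^l)\big],\qquad\Theta(\Sigma)=\prod_{j\in J}\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}\big[\sigma(\xi_1)^{q_j}\sigma(\xi_2)^{q_j}\big]. \tag{13}$$

For $l=1$, the kernel $\Theta(\Sigma^1)$ is positive semidefinite, rotation invariant and of bounded trace. It acts on the spherical harmonics of each degree as a scalar, which is at most $C$ divided by their dimension. For degrees at least $r$, this dimension is at least $cp^r$. Hence (13) is at most $Cp^{-r}$.

Let $l\ge2$. The function $\Theta$ is smooth on positive definite matrices, and $|\Theta(\Sigma)|\le C(1+\|\Sigma\|)^q$. Let $\Theta_0$ be its Taylor polynomial at $\bar\Sigma^l$, of a fixed degree $q'\ge\max(q,4/\delta)$. Its coefficients are bounded, and every positive semidefinite $\Sigma$ satisfies
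$$|\Theta(\Sigma)-\Theta_0(\Sigma)|\le C\|\Sigma-\bar\Sigma^l\|^{q'+1}.$$
By the Cauchy–Schwarz inequality, Lemma B.1 and (6), replacing $\Theta$ by $\Theta_0$ changes the expectation of (13) on our event by $O(1/n)$.

Each entry of $\Sigma^l$ is a bounded multiple of an average over the neurons of layer $l-1$. Each monomial of $\Theta_0(\Sigma^l)$ is therefore a bounded multiple of an average of terms $\Xi_1(x)\Xi_2(x')$, where $\Xi_1$ and $\Xi_2$ are products of at most $2q'$ activations of that layer. Such a term contributes at most
$$|\langle g,\Xi_1\rangle\langle g,\Xi_2\rangle|\le\tfrac12\langle g,\Xi_1\rangle^2+\tfrac12\langle g,\Xi_2\rangle^2.$$
Empty products are orthogonal to $g$. For the others, $\mathbb P_J$ is itself a run of the protocol on a network with boundedly many neurons removed, so the induction hypothesis applies. ∎

### C. Completion of the proof

Inequality (2) is homogeneous in $f_{\hat\theta}$, so we may take $\|u_{L+1}\|=1$ in the output model.

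*Upper bound on the correlation.* Put $\bar h=\mathbb E_x[g(x)h^L(x)]\in\mathbb R^n$, so that $\langle g,f_\theta\rangle=\Phi^{L+1}(u_{L+1})\bar h$. For fixed coefficients and given $G$, this is $\mathcal N(0,\|\bar h\|^2)$. Take a net of mesh $n^{-2}$ and use $\mathcal E$ and (6). With probability at least $1-n^{-2}$, all admissible models with $\|u_{L+1}\|=1$ satisfy
$$|\langle g,f_\theta\rangle|\le C\sqrt{K\log n}\,\|\bar h\|+C/n.$$
At $\hat\theta$, Lemma B.2 with $q=1$ gives $\mathbb E[\|\bar h\|^21_{\mathcal E_G}]\le C/\min(p^r,n)$. By Markov's inequality, with probability at least $1-\eta/2$,
$$|\langle g,f_{\hat\theta}\rangle|\le C\sqrt{\kappa/\eta}.$$

*Lower bound on the norm.* Let the protocol make one more query, at $\hat\theta$ and the independent input $x_{Q+1}$. By Lemma A.1 and (5), after averaging over the samples,
$$\mathbb P\big(|f_{\hat\theta}(x_{Q+1})|\le s\big)\le Cs+\text{negligible}.$$
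If $\|f_{\hat\theta}\|\le s/2$, this event has conditional probability at least $3/4$. Taking $s=c\eta$ shows that $\|f_{\hat\theta}\|\ge c\eta/2$ with probability at least $1-\eta/2$. Together, the two bounds prove (2).

*The risk.* Inequality (3) is immediate if $\Pi_rf_*=0$, or if $\|f_{\hat\theta}\|\ge2$, since then $F(\hat\theta)\ge1$. Otherwise, take $g=\Pi_rf_*/\|\Pi_rf_*\|$. Then
$$F(\hat\theta)\ge\langle g,f_*-f_{\hat\theta}\rangle^2\ge\|\Pi_rf_*\|^2-2|\langle g,f_{\hat\theta}\rangle|,$$
and (2) gives (3). ∎

## Appendix C: Proof of Theorem V.1

Write $f_\theta(x)=n^{-1/2}\sum_ja_j\sigma(\langle w_j,x\rangle)$, with standard Gaussian initialization. Put $X=\sqrt p\,x$ and $\bar y=\mathbb Ey$, which depends only on $p$. It suffices to reach $F\le C\varepsilon$ and then rescale $\varepsilon$.

### A. Gradient-based training

We use a layerwise scheme with centered labels, in the manner of [18]. Each round overwrites one layer by a multiple of a minibatch gradient.

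Row $j$ of the gradient of $\mathbb E[(y-\bar y)f_\theta]$ with respect to the hidden layer is $(np)^{-1/2}a_jv(w_j)$, where
$$v(w)=\mathbb E\big[(y-\bar y)1_{\langle w,X\rangle>0}X\big].$$
This vector has norm at most one and lies in the span of $w$ and $w_*$. As $p\to\infty$, a Gaussian $w$ becomes orthogonal to $w_*$, and the projection of $X$ on their span becomes standard Gaussian. Hence $\mathbb E\|v(w)-w_*/\sqrt8\|^2\to0$.

In round one, set the hidden matrix $W$ to $\sqrt{8np}$ times the minibatch gradient. Each row of this rescaled gradient has second moment $O(p)$ on one sample. With $\lceil p/\varepsilon\rceil$ samples and $p\ge p_0(\varepsilon)$, we obtain
$$\mathbb E\|W-W^*\|_F^2\le C\varepsilon n,\qquad W^*=aw_*^\top.$$

In round two, the output-layer gradient of $\mathbb E[yf_\theta]$ provides empirical estimates $\beta_j$ of $\mathbb E[y\sigma(\langle w_j,X\rangle)]$, where the $w_j$ are now the rows of $W$. At $W^*$, these expectations are $\beta_j^*=\sigma(a_j)/\sqrt2$. With $\lceil1/\varepsilon\rceil$ fresh samples, conditionally on round one,
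$$\mathbb E\|\beta-\beta^*\|^2\le\|W-W^*\|_F^2+C\varepsilon\|W\|_F^2.$$
Scale the output layer so that $\hat f=\frac4n\sum_j\beta_j\sigma(\langle w_j,X\rangle)$. At $(W^*,\beta^*)$, this function equals $\big(\frac2n\sum_j\sigma(a_j)^2\big)f_*$, and the prefactor has mean one and variance $5/n$. The distance between the two functions is at most
$$\frac4n\big(\|\beta-\beta^*\|\,\|W\|_F+\|\beta^*\|\,\|W-W^*\|_F\big).$$
Markov's inequality gives $F\le C\varepsilon$ with probability $0.9$.

### B. Forward-only training

Replace each single-sample gradient $\nabla f$ above by
$$\frac{f_{\theta+\gamma\Phi}(x)-f_{\theta-\gamma\Phi}(x)}{2\gamma}\,\Phi,$$
where $\Phi$ is a fresh direction restricted to the layer being trained. As $\gamma\to0$, dominated convergence shows that this tends in $L^2$ to $\langle\nabla f,\Phi\rangle\Phi$. The limit has mean $\nabla f$ and second moment at most $(d+2)\|\nabla f\|^2$.

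For small $\gamma$, both mean-square bounds above therefore hold, up to constants, when the sample sizes are multiplied by $d+2$. All models involved are named by coefficient vectors, and they satisfy Assumption IV.3 after rescaling. This gives $K=Q=O(dp/\varepsilon)=O(np^2/\varepsilon)$.

### C. A good model in the span

Let $u_1(k)$ be the inner product of $w_*$ with the first row of $\Phi_k^1$. Let $u_2(k)$ be the first entry of $\Phi_k^2$. Normalize both vectors.

The first neuron then has $w_1=\chi w_*+\xi$ and $a_1=\chi'$. Here $\chi$ and $\chi'$ are chi variables with $K+1$ degrees of freedom, and $\xi\sim\mathcal N(0,I-w_*w_*^\top)$. The other neurons remain independent and standard Gaussian. Multiplying the output by $\sqrt{2pn}/(\chi\chi')$ gives the function
$$\sqrt{2p}\,\sigma\big(\langle w_*+\xi/\chi,x\rangle\big)+\frac{\sqrt{2p}}{\chi\chi'}\sum_{j>1}a_j\sigma(\langle w_j,x\rangle).$$
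With probability $0.9$, its squared distance from $f_*$ is at most $C(p/K+np/K^2)$. This is at most $\varepsilon$ for some $K=O(p/\varepsilon+\sqrt{d/\varepsilon})$. ∎
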